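\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}

\title[One Partition Determines a Noisy Expanding Map]{One Finite Partition
Determines a Noisy Expanding Map: Optimal Change Detection below the Mesh Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A noisy piecewise expanding interval map is observed only through the labels of
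one fixed finite partition. The noise is bounded, and its density is a monomial
near the left end of its support, as for uniform noise and sums of uniform
variables. Elsewhere the density is unknown. We prove that, once the mesh is
below a fixed threshold, the law of the labels determines the map, the noise
density and the invariant density exactly. Without noise this is false.

We also determine the cost of resolving the dynamics inside the cells. A change
of size $\eps$, however small compared with the mesh, alters the probability of
a word of length $O(\log(1/\eps))$ by at least $\exp(-C\log^2(1/\eps))$. This
gives a sequential detector for every change in the model, including those that
preserve the invariant density, with a false-alarm bound that holds over all
times. The labels are not assumed to be Markov. Matching lower bounds show that
the optimal detection delay is $\exp(\Theta(\log^2(1/\eps)))$, apart from a
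logarithmic factor for the change time, and that the minimax error for the map
and for its invariant density from $n$ labels is $\exp(-\Theta(\sqrt{\log n}))$.
\end{abstract}

\maketitle

\section{Introduction}

Measurements of a chaotic system are often reduced to symbols, either by the
sensor or by the analyst. It is then natural to ask which changes in the
dynamics survive the reduction. We study this question for the process
\begin{equation}\label{eq:model}
X_{t+1}=T(X_t)+\xi_t \pmod 1,
\end{equation}
where $T$ is piecewise expanding and the $\xi_t$ are independent with density
$g$. The interval is divided once into $N$ cells of length at most $\Delta$, and
only the label $Y_t$ of the cell containing $X_t$ is recorded.

Rajput \cite{Rajput} monitors such data through the stationary vector of the
empirical transition matrix. The guarantees in that paper assume that $(Y_t)$ is
Markov, carry a partition error that vanishes only as $\Delta\to0$, and exclude
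changes that preserve the invariant density. A finite-sample theory for changes
in the transfer operator itself is left open there. The partition error looks
unavoidable, and without noise it is: conjugating $T$ by a diffeomorphism that
preserves every cell changes the map and its invariant density, but not the law
of the labels.

We show that additive noise can remove this obstruction completely. Under the
assumptions of Section~\ref{sec:prelim}, let two maps, or their invariant
densities, differ by $\eps$ in the supremum norm. Then the stationary
probabilities of label words satisfy
\begin{equation}\label{eq:main}
\max_{|w|\le C\log(1/\eps)}|p(w)-\wt p(w)|\ \ge\ \exp\bigl(-C\log^2(1/\eps)\bigr).
\end{equation}
The cells must be somewhat narrower than the noise, but they do not depend on
$\eps$. The branches of the maps need only be bi-Lipschitz, and no genericity is
assumed.

The proof uses the edge of the noise. Transitions near the edge, combined with
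suitable signs, realise the operator ``integrate, then compose with $T$''.
Applying this operator to differences of densities produces generalised
B-splines. These are nonnegative, and expansion shrinks their supports
geometrically. Signed combinations of word probabilities therefore act as probes
of arbitrarily small width.

Symbol statistics of noisy maps were studied by Crutchfield and Packard
\cite{CP}, and were used numerically to fit parameters by Tang et al.\
\cite{Tang}. The rigorous results on quantised data that we know are parametric;
see R\'asonyi \cite{Rasonyi} for identification of a Gaussian autoregression,
and Xie and Cardone \cite{XC} for change detection. Nonparametric
identification of a hidden chain with continuous states is known when the
observations are additive perturbations of the state \cite{GLL}, or when
conditional expectation operators are injective \cite{HS}. Neither condition can
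hold for a fixed number of finitely valued observations. We know of no earlier
theorem that recovers a nonparametric noisy map from a fixed finite partition.

Our contributions are the following.
\begin{enumerate}
\item We prove \eqref{eq:main} and deduce that the law of the labels determines
$(T,g)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:ident}).
\item We construct a detector whose probability of ever raising a false alarm is
at most $\alpha$. It finds a change of size $\eps$ at time $\nu$ within
$\exp(C\log^2(1/\eps))\log(2\nu/\alpha)$ steps, given a baseline of that length
(Theorem~\ref{thm:detect}).
\item We estimate the map and its invariant density from $n$ labels with error
$\exp(-c\sqrt{\log n})$ (Corollary~\ref{cor:est}).
\item We show that the dependence on $\eps$ and on $n$ is optimal up to the
constants in the exponents, even for smooth maps and known noise
(Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}).
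\end{enumerate}

Section~\ref{sec:prelim} states the assumptions. Section~\ref{sec:operators}
identifies the operations that the labels control, and Section~\ref{sec:recovery}
proves the main theorem. Section~\ref{sec:detect} treats detection and
estimation. Section~\ref{sec:lower} proves the lower bounds and shows that some
hypothesis on the noise is necessary. Section~\ref{sec:conclusion} concludes.

\section{Dynamical and Statistical Preliminaries}\label{sec:prelim}

\subsection{The partition and the model class}

We identify $[0,1)$ with $\R/\Z$, and functions on it with periodic functions on
$\R$. Fix a partition into intervals $I_1,\dots,I_N$ with mesh $\Delta$, and put
$Y_t=i$ when $X_t\in I_i$. A \emph{cell} is an integer translate of some $I_i$,
and $i$ is its label.

Fix a set $\mathcal B$ of \emph{break points}, possibly empty, among the
endpoints of the $I_i$. The components of $\R\setminus(\mathcal B+\Z)$ are the
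\emph{branches}, and each has a prescribed orientation. Values of maps at break
points are ignored. Fix also $1<\lambda\le\Lambda$, $0<\delta\le1/4$, positive
numbers $b_*,\Gamma,\kappa$, and integers $r\ge0$ and $\tau,m,q\ge1$. Put
$M=m(r+1)$.

\begin{assumption}[Expansion]\label{a:map}
The map $T$ has dense range. On each branch it has a real-valued lift that is
monotone with the prescribed orientation and satisfies
$\lambda|x-y|\le|Tx-Ty|\le\Lambda|x-y|$.
\end{assumption}

\begin{assumption}[Edge of the noise]\label{a:noise}
The density $g$ vanishes outside $[0,1/4]$, has total variation at most $\Gamma$
on $\R$, and satisfies $g(t)=bt^r/r!$ on $(0,\delta)$ for some $b\ge b_*$.
\end{assumption}

\begin{assumption}[Mixing]\label{a:mix}
For every $x$, the law of $X_\tau$ given $X_0=x$ has density at least $\kappa$.
\end{assumption}

\begin{assumption}[Mesh]\label{a:mesh}
(a) $(r+2)(2\Lambda+3)\Delta\le\delta$.

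(b) $\lambda^m\ge16q(2M+1)$, and every interval $U$ with $|U|\le\Delta$ contains
an open interval $U'$ of length $|U|/q$ such that none of
$U',TU',\dots,T^{m-1}U'$ contains a break point.
\end{assumption}

Let $\cM$ be the class of models $\theta=(T,g)$ satisfying these assumptions.
Constants $c,C>0$ depend only on the partition and the quantities fixed above,
and may change from line to line.

\begin{remark}\label{rem:class}
Placing the edge of the noise at $0$ is a normalisation, since a constant can be
moved from $\xi_t$ to $T$. Uniform noise has $r=0$, and a sum of $r+1$
independent uniform variables has an edge of order $r$. The beta maps
$\beta x+a\bmod1$, $\beta>1$, satisfy Assumption~\ref{a:map} with
$\mathcal B=\{0\}$.

For any given $T$, Assumption~\ref{a:mesh}(b) holds with $q=2$ and $m$ large,
once $\Delta$ is smaller than every gap in the finite set
$\bigcup_{t<m}T^{-t}\mathcal B$. For circle maps ($\mathcal B=\emptyset$) it
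holds with $q=1$ and $m$ large, whatever the mesh.

For circle maps Assumption~\ref{a:mix} is also automatic, with uniform $\kappa$
and $\tau$. Indeed, lift the chain to $\R$. The density of $X_1$ is at least $c$
on an interval of length $\delta/2$. If the density of $X_t$ is at least $a$ on
an interval $A$ with $|A|\ge\delta/2$, then that of $X_{t+1}$ is at least $ca$
on $T(A)+\delta/4$. These intervals reach length $1$ in a bounded number of
steps.
\end{remark}

\subsection{Words and the size of a change}

By Assumption~\ref{a:mix} there is a unique invariant density $h$, and
$\kappa\le h\le\Gamma$. For a word $w$ of length $|w|=j$, let $p(w)$ be its
stationary probability. Let $f_w$ be the density of the measure
$\mathbb P(Y_{-j}\cdots Y_{-1}=w,\ X_0\in\cdot\,)$ under the stationary law.
Writing $\bar g$ for the periodisation of $g$, we have
\begin{equation}\label{eq:filter}
f_\emptyset=h,\qquad
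f_{wi}(y)=\int_{I_i}f_w(x)\,\bar g(y-Tx)\,dx,\qquad
p(wi)=\int_{I_i}f_w .
\end{equation}
Thus $0\le f_w\le\Gamma$ and $h=\sum_if_i$. Each $f_i$ is the convolution of
$\bar g$ with a function bounded by $\Gamma/\lambda$, so it is $C$-Lipschitz.

Objects belonging to a second model $\wt\theta$ carry a tilde. We compare
\[
d_k=\max_{|w|\le k}|p(w)-\wt p(w)|
\qquad\text{with}\qquad
\varrho(\theta,\wt\theta)=\|T-\wt T\|_\infty+\sum_{i=1}^N\|f_i-\wt f_i\|_\infty ,
\]
where the first norm uses the distance on $\R/\Z$. Clearly
$\varrho\ge\|h-\wt h\|_\infty$.

\begin{lemma}\label{lem:metric}
If $\varrho(\theta,\wt\theta)=0$, then $T=\wt T$ and $g=\wt g$ almost everywhere.
\end{lemma}

\begin{proof}
We have $T=\wt T$ and $h=\wt h$. Let $\gamma$ be the image of $h\one_{I_1}dx$
under a lift of $T$. The functions $g*\gamma$ and $\wt g*\gamma$ are supported in
a common interval of length less than $1$ and have the same periodisation $f_1$.
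Hence $(g-\wt g)*\gamma=0$. The Fourier transform of $\gamma$ is entire and not
identically zero, so $g=\wt g$.
\end{proof}

\section{Operators Determined by the Binned Process}\label{sec:operators}

Fix $\theta,\wt\theta\in\cM$. As in the classical theory of functions of Markov
chains \cite{BK}, we test functions of the present state against past words. For
compactly supported $\psi,\wt\psi\in L^1(\R)$, define
\[
E_k(\psi,\wt\psi)=\max_{I\text{ a cell},\ |w|<k}
\Bigl|\int_If_w\psi-\int_I\wt f_w\wt\psi\Bigr|
+d_k\bigl(\|\psi\|_1+\|\wt\psi\|_1\bigr).
\]
This is a seminorm on pairs. It is nondecreasing in $k$, is invariant under
integer translations, and does not increase when both functions are restricted
to a cell. For a cell $I$ and real numbers $a,\wt a$,
\begin{equation}\label{eq:scale}
E_k(\one_I,\one_I)\le2d_k,\qquad
E_k(a\psi,\wt a\wt\psi)\le|a|E_k(\psi,\wt\psi)+C|a-\wt a|\,\|\wt\psi\|_1 .
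\end{equation}
In this section all supports, cells and images of cells lie in a fixed bounded
part of $\R$ that depends only on the class. Thus only boundedly many cells
occur.

\subsection{Coarse location of the map}

\begin{lemma}\label{lem:coarse}
There is $c_0>0$ with the following property. If $d_2\le c_0$, then each lift of
$T$ on a branch can be paired with a lift of $\wt T$ so that, for every cell $I$
of the branch and some $a_I\in\R$,
\[
T(I)\cup\wt T(I)\subset[a_I,\ a_I+(\Lambda+2)\Delta].
\]
\end{lemma}

\begin{proof}
Put $a=\inf T(I)$ and $\wt a=\inf\wt T(I)$, for any lifts. Let
$I'\subset[a,a+2\Delta]$ be the first cell contained in $[a,\infty)$. The points
$x\in I$ with $Tx\le a+|I'|/2$ have measure at least
$\min\{|I|,|I'|/(2\Lambda)\}$. For each of them, $I'-Tx$ contains a subinterval
of $[0,\delta]$ of length $|I'|/2$. Since $h\ge\kappa$ and $b\ge b_*$, the word
formed by the labels of $I$ and $I'$ has probability at least some constant
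$2c_0$.

This word therefore has positive probability under $\wt\theta$. So $I'$ meets
$[\wt a,\wt a+\Lambda\Delta+1/4]+\Z$, and
$a-\wt a\in[-2\Delta,\Lambda\Delta+1/4]+\Z$. By symmetry the same is true of
$\wt a-a$. As $\Lambda\Delta+1/4<1/2$, a suitable lift of $\wt T$ has
$|a-\wt a|\le2\Delta$. Take $a_I=\min(a,\wt a)$. Then $|T-\wt T|<1/2$ on the
closure of $I$, so the lifts chosen on adjacent cells of a branch agree.
\end{proof}

From now on in this section we assume $d_2\le c_0$ and use paired lifts. By
Assumption~\ref{a:noise}, almost everywhere,
\begin{equation}\label{eq:kernel}
\bar g(y-Tx)=\frac b{r!}(y-Tx)_+^r
\qquad(x\in I,\quad a_I-\Delta\le y\le a_I+\delta),
\end{equation}
and likewise for $\wt\theta$. Here $t_+^0=\one_{\{t>0\}}$. When $y$ lies in
\[
Z_I=[a_I+(\Lambda+2)\Delta,\ a_I+\delta],
\]
the positive part can be dropped in both models. By Assumption~\ref{a:mesh}(a),
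$Z_I$ contains $r+1$ cells.

A polynomial of degree at most $r$ is determined by its integrals over $r+1$
distinct cells, since if they all vanish it has $r+1$ zeros. Dually, a linear
combination of the indicators of these cells can be given any prescribed moments
of orders $0,\dots,r$.

\subsection{Lebesgue moments}

\begin{lemma}\label{lem:moments}
We have $|b-\wt b|\le Cd_2$. Moreover, for $0\le j\le r$,
\[
\Bigl|\int y^j\bigl(\psi(y)-\wt\psi(y)\bigr)dy\Bigr|\le CE_2(\psi,\wt\psi).
\]
\end{lemma}

\begin{proof}
Let $I$ be a cell with label $i$. On $Z_I$ the function $f_i$ equals the
polynomial
\[
Q_I(y)=\frac b{r!}\int_Ih(x)(y-Tx)^r\,dx .
\]
Its integrals over the cells in $Z_I$ are probabilities of words of length two.
The same holds for $\wt Q_I$, so the coefficients of $Q_I-\wt Q_I$ are bounded
by $Cd_2$. The leading coefficient of $Q_I$ is $b\,p(i)/r!$, where
$p(i)\ge\kappa|I|$ and $b\le C$. This proves the first claim.

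For the second, we may assume that $\psi$ and $\wt\psi$ are supported in one
cell $I'$. Put $y_l=\inf I'-(l+1)(2\Lambda+3)\Delta$ for $0\le l\le r$. Since
$T$ has dense range, there are cells $I^l$ and lifts with
$y_l\in\overline{T(I^l)}$. The sets $T(I^l)$ are at distance at least $3\Delta$
from one another. Also $y_l-(\Lambda+2)\Delta\le a_{I^l}\le y_l$, so
Assumption~\ref{a:mesh}(a) gives $I'\subset Z_{I^l}$. Consequently
\[
\Bigl|\int Q_{I^l}(\psi-\wt\psi)\Bigr|
\le\Bigl|\int Q_{I^l}\psi-\int\wt Q_{I^l}\wt\psi\Bigr|+Cd_2\|\wt\psi\|_1
\le CE_2(\psi,\wt\psi).
\]
By multilinearity, the determinant of the coefficient matrix of
$Q_{I^0},\dots,Q_{I^r}$ is a nonzero numerical constant times
\[
b^{r+1}\int_{I^0\times\dots\times I^r}\ \prod_lh(x_l)\prod_{l<l'}(Tx_l-Tx_{l'})\,dx .
\]
This quantity is at least $c$. Hence each monomial $y^j$ is a combination of the
$Q_{I^l}$ with bounded coefficients.
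\end{proof}

\subsection{Integration along a branch}

Put $\cJ\psi(z)=\int_z^\infty\psi$, so that
\[
\cJ^{r+1}\psi(z)=\frac1{r!}\int(y-z)_+^r\,\psi(y)\,dy .
\]
The next lemma discards the unknown part of the noise and keeps only its edge.

\begin{lemma}\label{lem:volterra}
Let $W$ be a union of cells of one branch, and let $k\ge2$. Then
\[
E_{k-1}\bigl(\one_W\,(\cJ^{r+1}\psi)\circ T,\ \one_W\,(\cJ^{r+1}\wt\psi)\circ\wt T\bigr)
\le CE_k(\psi,\wt\psi).
\]
\end{lemma}

\begin{proof}
By linearity we may take $W$ to be one cell $I$, with label $i$, and
$\psi,\wt\psi$ to be supported in one cell $I'$. Call the two resulting
functions $F$ and $\wt F$. Their $L^1$ norms are at most $C\|\psi\|_1$ and
$C\|\wt\psi\|_1$. If $I'$ lies to the left of $a_I$, both vanish.

Suppose that $I'\subset[a_I-\Delta,a_I+\delta]$. By \eqref{eq:filter} and
\eqref{eq:kernel},
\[
\int_If_w\,bF=\int_{I'}f_{wi}\,\psi ,
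\]
and likewise with tildes. Hence $E_{k-1}(bF,\wt b\wt F)\le CE_k(\psi,\wt\psi)$.
We remove the factors $b,\wt b$ using \eqref{eq:scale} and $|b-\wt b|\le Cd_k$.

In the remaining case $I'$ lies to the right of $T(I)\cup\wt T(I)$. Then $F$ and
$\wt F$ depend only on the moments of $\psi$ and $\wt\psi$ up to order $r$.
Choose cells $I'_0,\dots,I'_r\subset Z_I$. Replace $\psi$ and $\wt\psi$ by the
functions $\sum_la_l\one_{I'_l}$ and $\sum_l\wt a_l\one_{I'_l}$ with the same
moments. This leaves $F$ and $\wt F$ unchanged. We have $|a_l|\le C\|\psi\|_1$,
and $|a_l-\wt a_l|\le CE_2(\psi,\wt\psi)$ by Lemma~\ref{lem:moments}. By
\eqref{eq:scale}, the replacement multiplies $E_k$ by at most $C$. The previous
case now applies to each $I'_l$.
\end{proof}

\section{Recovery of the Dynamics below the Mesh Size}\label{sec:recovery}

\subsection{Generalised B-splines}

The following construction is a form of the integral recursion for Tchebycheffian
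B-splines, and the sign-counting argument is classical \cite{Karlin,BP}. We give
a proof because we need rough weights and a lower bound for the normalising
constants.

Divide an interval $V$ of length $(2M+1)\ell$ into consecutive intervals
\[
U_0,\ O_0,\ U_1,\ O_1,\ \dots,\ O_{M-1},\ U_M
\]
of length $\ell$. Let $B^0_j$ be a probability density supported in $U_j$. Put
$V^0=V$. For $1\le i\le M$, let $\phi_i:V^i\to V^{i-1}$ be a monotone bijection
of intervals with $|x-y|\le|\phi_ix-\phi_iy|\le\Lambda|x-y|$. Let $s_i=\pm1$ be
the orientation of $\phi_1\circ\dots\circ\phi_{i-1}$, with $s_1=1$. For
$0\le j\le M-i$, define
\begin{equation}\label{eq:spline}
A^i_j=s_i\one_{V^i}\,\bigl(\cJ(B^{i-1}_{j+1}-B^{i-1}_j)\bigr)\circ\phi_i,\qquad
\mu^i_j=\int A^i_j,\qquad B^i_j=A^i_j/\mu^i_j .
\end{equation}

\begin{lemma}\label{lem:spline}
We have $0\le A^i_j\le1$ and $\mu^i_j\ge c\ell$. In particular, each $B^i_j$ is
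a probability density on $V^i$.
\end{lemma}

\begin{proof}
Transport everything to $V$ by $\Phi_i=\phi_1\circ\dots\circ\phi_i$. Let
$\beta^i_j$ be the density of the image of $B^i_j\,dx$, and put
$a^i_j=A^i_j\circ\Phi_i^{-1}$. The recursion becomes
\[
a^i_j(z)=\int_{-\infty}^z(\beta^{i-1}_j-\beta^{i-1}_{j+1}),\qquad
\beta^i_j=\frac{\omega_i\,a^i_j}{\mu^i_j},\qquad
\omega_i=|(\Phi_i^{-1})'|\in[\Lambda^{-M},1].
\]
Say that a function has at least $n$ sign changes if it takes alternating strict
signs on $n+1$ sets of positive measure, each lying to the left of the next.
Split each $O_j$ into $M$ equal pieces, numbered $1,\dots,M$ from the left. We
prove by induction on $i$ that:
\begin{enumerate}
\item[(a)] $\beta^i_j$ is a probability density supported in the convex hull of
$U_j\cup U_{j+i}$;
\item[(b)] a linear combination of $n$ consecutive $\beta^i_j$ has at most $n-1$
sign changes;
\item[(c)] if $i\ge1$, then $a^i_j\le1$, and $a^i_j\ge c_i>0$ on the pieces
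$i,\dots,M$ of $O_j$.
\end{enumerate}
The case $i=0$ is clear. Let $i\ge1$. A combination of $n$ consecutive $a^i_j$
is absolutely continuous and vanishes at both ends of $V$. If it had $n$ sign
changes, its derivative would have $n+1$. The derivative is a combination of
$n+1$ consecutive $\beta^{i-1}_j$, so this is impossible. In particular, $a^i_j$
does not change sign.

For $z\in O_j$, statement (a) gives $a^i_j(z)=\int_{-\infty}^z\beta^{i-1}_j$.
This equals $1$ if $i=1$. If $i\ge2$ and $z$ lies to the right of piece $i-1$,
it is at least
\[
c_{i-1}\Lambda^{-M}\frac{\ell/M}{|V|}=:c_i,
\]
because $\mu^{i-1}_j\le|V|$. Thus $0\le a^i_j\le1$ and
$\mu^i_j\ge c_i\Lambda^{-M}\ell/M$. Statements (a)--(c) follow, and $c_i$
depends only on $M$ and $\Lambda$.
\end{proof}

\subsection{Halving the scale}

Say that a triple $(\ell,k,e)$ is \emph{attained} if every interval of length
$\ell$ supports two probability densities $B,\wt B$ with $E_k(B,\wt B)\le e$.

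\begin{proposition}\label{prop:halve}
There is $C_1\ge1$ with the following property. Let $(\ell,k,e)$ be attained,
with $\ell\le2\Delta$, $k\ge m+2$ and $e\le\ell^{C_1}$. Then
\[
(\ell/2,\ k-m,\ e\,\ell^{-C_1})
\]
is attained. Moreover, every interval of length $\ell/2$ contains a point $x$
with $|Tx-\wt Tx|\le C\ell$.
\end{proposition}

\begin{proof}
Since $\ell\le1/2$ and $d_2\le e$, Section~\ref{sec:operators} applies when
$C_1$ is large. Call a quantity \emph{small} if it is at most $e\,\ell^{-C}$,
with $C$ independent of $C_1$. This constant will be increased only a bounded
number of times.

\emph{Step 1: an orbit that avoids the break points.}
Let $|U|=\ell/2$. Take $U'$ from Assumption~\ref{a:mesh}(b), and let $x$ be its
midpoint. Translate $U$ by an integer and choose lifts so that
$x_t=T^tx\in[0,1)$ for $0\le t\le m$. Let $V$ be the interval of length
$(2M+1)\ell$ centred at $x_m$, and put $\rho_t=\lambda^{t-m}|V|$. Then
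$4\rho_t\le\lambda^t\ell/(4q)$, so
\begin{equation}\label{eq:margin}
(x_t-4\rho_t,\ x_t+4\rho_t)\subset T^tU'.
\end{equation}
For $t<m$ this interval lies in one branch. Let $W_t$ be the union of the cells
that meet it.

On each subinterval $U_j$ of $V$, choose a pair of probability densities with
$E_k\le e$. We run the recursion \eqref{eq:spline} in both models, in rounds
$t=m-1,\dots,0$. A round consists of $r$ steps with $\phi_i$ the identity,
followed by one step in which $\phi_i$ is a restriction of $T|_{W_t}$,
respectively $\wt T|_{W_t}$. The signs $s_i$ are the same in the two models.

We claim that round $t$ is well defined, and that afterwards:
\begin{enumerate}
\item[(i)] the two families are carried by intervals $V_t\ni x_t$ and
$\wt V_t\subset[x_t-3\rho_t,x_t+3\rho_t]$, each of length at most $\rho_t$;
\item[(ii)] $E_{k-m+t}$ is small on every pair of corresponding densities.
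\end{enumerate}
Both statements hold initially, with $t=m$ and $V_m=\wt V_m=V$. Assume them for
$t+1$.

\emph{Step 2: the identity steps.}
We show that after $i\le r$ identity steps each pair of corresponding densities
has the form $(\cJ^i\psi,\cJ^i\wt\psi)$. Here $\psi$ and $\wt\psi$ are supported
in $V_{t+1}$ and $\wt V_{t+1}$, their $L^1$ norms are at most $\ell^{-C}$, and
$E_{k-m+t+1}(\psi,\wt\psi)$ is small. For $i=0$ this is (ii).

At step $i$ the unnormalised pair is $(\cJ^i\chi,\cJ^i\wt\chi)$, where
$(\chi,\wt\chi)$ is, up to sign, the difference of two pairs $(\psi,\wt\psi)$
from step $i-1$. Since $\cJ^i\chi$ has compact support, integration by parts
shows that its mass is $\int y^i\chi(y)\,dy/i!$. By Lemma~\ref{lem:moments}, the
two masses differ by a small amount. By Lemma~\ref{lem:spline}, both are at
least $c\ell$. So \eqref{eq:scale} shows that normalisation preserves smallness.

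\emph{Step 3: locating the preimages.}
Let $R_j=\cJ^r\psi_j$ and $\wt R_j=\cJ^r\wt\psi_j$ be the probability densities
obtained in Step~2. Put
\[
F_j=\one_{W_t}\,(\cJ R_j)\circ T,\qquad
\wt F_j=\one_{W_t}\,(\cJ\wt R_j)\circ\wt T .
\]
By Lemma~\ref{lem:volterra}, $E_{k-m+t}(F_j,\wt F_j)$ is small. By
Lemma~\ref{lem:moments}, so is $|\int F_j-\int\wt F_j|$. Since $\rho_t\ge c\ell$,
the latter is at most $\rho_t$ when $C_1$ is large. Fubini's theorem gives
\[
\int F_j=\int R_jG,\qquad G(y)=\operatorname{Leb}\{z\in W_t:Tz<y\},
\]
and likewise with tildes.

The functions $G$ and $\wt G$ are $\lambda^{-1}$-Lipschitz. They therefore
oscillate by at most $\rho_t$ on $V_{t+1}$ and $\wt V_{t+1}$, respectively.
Because $R_j$ and $\wt R_j$ are probability densities on these intervals,
\begin{equation}\label{eq:position}
|G-G(x_{t+1})|\le\rho_t\ \text{ on }V_{t+1},\qquad
|\wt G-G(x_{t+1})|\le3\rho_t\ \text{ on }\wt V_{t+1}.
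\end{equation}
Let $z_*$ be the end of $W_t$ at which $T$, and hence also $\wt T$, is smallest.
Then
\[
G(x_{t+1})=|x_t-z_*|\in[4\rho_t,\ |W_t|-4\rho_t].
\]
Whenever $0<\wt G(y)<|W_t|$, the point $y$ has a $\wt T$-preimage in $W_t$ at
distance $\wt G(y)$ from $z_*$. The same holds for $G$ and $T$. So
\eqref{eq:position} gives $V_{t+1}\subset T(W_t)$ and
$\wt V_{t+1}\subset\wt T(W_t)$, and the preimages $V_t$ and $\wt V_t$ satisfy
(i).

The last step of the round is thus well defined. Its unnormalised pairs are
$\pm(F_{j+1}-F_j,\ \wt F_{j+1}-\wt F_j)$. The two masses in each pair are at
least $c\ell$ and differ by a small amount, so \eqref{eq:scale} gives (ii). This
proves the claim.

\emph{Step 4: conclusion.}
After round $0$ one pair remains. By (i) and \eqref{eq:margin} both densities are
supported in $U$, and by (ii) their seminorm $E_{k-m}$ is small. Finally, any
$x'\in\wt V_0$ satisfies $|x'-x|\le3\rho_0$ and $|\wt Tx'-Tx|\le3\rho_1$. Hence
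$|Tx-\wt Tx|\le3\rho_1+3\Lambda\rho_0\le C\ell$.
\end{proof}

\subsection{Stability and identifiability}

\begin{theorem}\label{thm:main}
There is $C_0$ such that, for all $\theta,\wt\theta\in\cM$ and $0<\eps<1/2$,
\[
\varrho(\theta,\wt\theta)\ge\eps
\quad\Longrightarrow\quad
d_k\ge\exp\bigl(-C_0\log^2(1/\eps)\bigr)
\quad\text{for }k=\lceil C_0\log(1/\eps)\rceil .
\]
\end{theorem}

\begin{proof}
Suppose that the conclusion fails. Put $\ell_j=2^{1-j}\Delta$, and let $j_*$ be
the first index with $\ell_{j_*}\le c_1\eps$. Here $c_1\le\min_i|I_i|$ is a
constant chosen below. Then $j_*+1\le C\log(1/\eps)$.

Every interval of length $\ell_0$ contains a cell $I$. Taking
$B=\wt B=\one_I/|I|$ shows that $(\ell_0,k,Cd_k)$ is attained. Put
\[
e_j=Cd_k\prod_{i<j}\ell_i^{-C_1}\le d_k\exp\bigl(C(j+1)^2\bigr).
\]
If $C_0$ is large, then $k-mj\ge m+2$ and $e_j\le\ell_j^{C_1}$ for every
$j\le j_*$. By induction, $(\ell_j,k-mj,e_j)$ is attained for each such $j$, and
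Proposition~\ref{prop:halve} applies to it.

Write $\ell=\ell_{j_*}$. Every point of a branch lies in a subinterval of that
branch of length $\ell/2$. The second assertion of the proposition and the
Lipschitz bounds give $\|T-\wt T\|_\infty\le C\ell$. Next, every interval of
length $\ell$ supports probability densities with
$|\int f_iB-\int\wt f_i\wt B|\le Ce_{j_*}\le C\ell$. As $f_i$ and $\wt f_i$ are
$C$-Lipschitz, $\|f_i-\wt f_i\|_\infty\le C\ell$.

Thus $\varrho(\theta,\wt\theta)\le Cc_1\eps$, with $C$ independent of $c_1$.
This is less than $\eps$ if $c_1$ is small.
\end{proof}

\begin{corollary}\label{cor:ident}
If two models in $\cM$ give the same stationary law to $(Y_t)$, then they have
the same map, the same noise density and the same invariant density.
\end{corollary}

\begin{proof}
All $d_k$ vanish, so $\varrho=0$ by Theorem~\ref{thm:main}. Apply
Lemma~\ref{lem:metric}.
\end{proof}

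\begin{remark}
Assumption~\ref{a:mesh}(b) was used only for $\theta$. So fix a model satisfying
Assumptions~\ref{a:map}--\ref{a:mix}. Every sufficiently fine partition whose
endpoints include $\mathcal B$ distinguishes it from all other such models
simultaneously.
\end{remark}

\section{Change Detection via Empirical Word Frequencies}\label{sec:detect}

We observe $Y_1,Y_2,\dots$, and the law of $X_1$ is arbitrary. A \emph{change at
time $\nu$} means that the transitions $X_t\to X_{t+1}$ follow $\theta$ for
$t<\nu$ and $\wt\theta$ for $t\ge\nu$.

\subsection{Score and threshold}

Let $2k\le n\le t$ and $|w|=k$. Write $\widehat p_{t,n}(w)$ for the relative
frequency of $w$ among the $n-k+1$ blocks of length $k$ in
$Y_{t-n+1},\dots,Y_t$. Fix $\alpha\in(0,1)$, put $\tau_*=\tau/\kappa$, and
define
\[
u(t,n,k)=5(k+\tau_*)\sqrt{\frac{k\log N+\log(t^4/\alpha)}{n}} .
\]
For $2k\le n\le t/2$, the score compares two adjacent windows:
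\[
S_{t,n,k}=\max_{|w|=k}\bigl|\widehat p_{t,n}(w)-\widehat p_{t-n,n}(w)\bigr| .
\]
The alarm time $\sigma$ is the first $t$ at which $S_{t,n,k}>2u(t,n,k)$ for some
such $n$ and $k$. The rule uses only $N$, $\alpha$ and the mixing bound
$\tau_*$.

\begin{lemma}\label{lem:conc}
If the transitions within $X_{t-n+1},\dots,X_t$ follow one model in $\cM$, then
\[
\mathbb P\Bigl(\max_{|w|=k}|\widehat p_{t,n}(w)-p(w)|>u(t,n,k)\Bigr)\le2\alpha t^{-4}.
\]
\end{lemma}

\begin{proof}
We use the usual martingale argument; compare \cite{GO}. By
Assumption~\ref{a:mix}, any two initial laws are within
$(1-\kappa)^{\lfloor j/\tau\rfloor}$ in total variation after $j$ steps. These
bounds sum to $\tau_*$. Let $H$ be the number of occurrences of $w$ in the
window. Then $|\mathbb EH-(n-k+1)p(w)|\le\tau_*$. If the $n$ states are revealed
in order, the Doob martingale of $H$ has increments bounded by $k+\tau_*$. By
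Azuma's inequality,
\[
\mathbb P\bigl(|H-\mathbb EH|>(k+\tau_*)\sqrt{2nz}\bigr)\le2e^{-z}.
\]
Take $z=k\log N+\log(t^4/\alpha)\ge1$, use $n-k+1\ge n/2$, and sum over the
$N^k$ words.
\end{proof}

\subsection{False alarms and detection delay}

\begin{theorem}\label{thm:detect}
Let $\theta,\wt\theta\in\cM$ and $0<\eps<1/2$.
\begin{enumerate}
\item[(a)] If there is no change, then $\mathbb P(\sigma<\infty)\le\alpha$.
\item[(b)] Suppose that there is a change at time $\nu$, that
$\varrho(\theta,\wt\theta)\ge\eps$, and that
\[
n:=\bigl\lceil\exp\bigl(C\log^2(1/\eps)\bigr)\log(2\nu/\alpha)\bigr\rceil\le\nu .
\]
Then $\mathbb P(\nu<\sigma\le\nu+n)\ge1-\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each $t$ there are at most $t^2/2$ pairs of window and word lengths, and
$\sum_{t\ge2}t^{-2}<1$. So, with probability at least $1-\alpha$, every window
governed by a single model has frequencies within $u$ of their stationary
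values. Since $u$ increases with $t$, no alarm then occurs at or before the
change. This proves (a), and also $\sigma>\nu$ in (b).

For (b), Theorem~\ref{thm:main} gives a word of length
$k\le\lceil C_0\log(1/\eps)\rceil$ whose probabilities differ by at least
$d=\exp(-C_0\log^2(1/\eps))$. If $C$ is large, then $n\ge2k$ and
$4u(2\nu,n,k)<d$. On the same event, at $t=\nu+n$,
\[
S_{t,n,k}\ge d-2u(t,n,k)>2u(t,n,k).\qedhere
\]
\end{proof}

By Lemma~\ref{lem:metric}, every change of the map or of the noise has positive
size, whether or not it moves the invariant density.

\subsection{Estimation without partition error}

\begin{corollary}\label{cor:est}
There are estimators $\widehat\theta_n$, based on $Y_1,\dots,Y_n$, such that for
all large $n$
\[
\sup_{\theta\in\cM}\mathbb P_\theta\Bigl(\varrho(\widehat\theta_n,\theta)
\ge\exp\bigl(-c\sqrt{\log n}\bigr)\Bigr)\le\frac1n .
\]
\end{corollary}

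\begin{proof}
Put $\eps=\exp(-c\sqrt{\log n})$ with $C_0c^2=1/4$, and take $k$ from
Theorem~\ref{thm:main}. Apply Lemma~\ref{lem:conc} with $t=n$ and $\alpha=1/2$.
With probability at least $1-1/n$, all words of length at most $k$ have
frequencies within $n^{-1/3}$ of their probabilities. From a fixed sequence that
is dense in $\cM$ for $d_k$, select the first model that fits these frequencies
within $2n^{-1/3}$, or the first model of the sequence if none does. On the
event above, $d_k(\widehat\theta_n,\theta)\le3n^{-1/3}<n^{-1/4}$.
Theorem~\ref{thm:main} then gives $\varrho(\widehat\theta_n,\theta)<\eps$.
\end{proof}

\section{Lower Bounds and Limitations}\label{sec:lower}

\subsection{Optimality of the rates}

Suppose that $(r+1)\delta\le1/4$, and let $g$ be the density of a sum of $r+1$
independent uniform variables on $[0,\delta]$. Fix the partition and an integer
$s\ge1$, on which constants may now depend. We use the Borsuk--Ulam theorem: a
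continuous odd map $S^d\to\R^d$ has a zero. Its use for matching moments goes
back at least to Hobby and Rice \cite{HR}. The principle that smoothing forces
instability is familiar from inverse problems \cite{Mandache}.

\begin{theorem}\label{thm:lower}
For every small $\eps>0$ there are $C^\infty$ expanding circle maps $T_+$ and
$T_-$ with the following properties.
\begin{enumerate}
\item[(a)] Both tend to the doubling map in $C^s$ as $\eps\to0$.
\item[(b)] The models $\theta_\pm=(T_\pm,g)$ satisfy
$\|T_+-T_-\|_\infty\ge\eps$ and $\|h_+-h_-\|_1\ge\eps$.
\item[(c)] Start the chain with density $h_+$. For all $\nu$ and $n$, the laws
of $Y_1,\dots,Y_{\nu+n}$ with and without a change from $\theta_+$ to $\theta_-$
at time $\nu$ are within $n\exp(-c\log^2(1/\eps))$ in total variation.
\end{enumerate}
\end{theorem}

\begin{proof}
As a distribution, $g^{(r+1)}$ is a signed sum of point masses $\gamma_z$ at the
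points $z$ of $Z=\{0,\delta,\dots,(r+1)\delta\}$. Let $k$ be large, and put
\[
L=k(r+1),\qquad \eta=(8(r+2))^{-k},\qquad
\mathcal A_j=\{2^{j-1}z_1+\dots+2z_{j-1}+z_j:z_i\in Z\},
\]
with $\mathcal A_0=\{0\}$.

\emph{Step 1: a place to hide the change.}
There is a closed interval $J$ of length $2\eta$ such that, modulo $1$, for all
$0\le j\le k$ and $a\in\mathcal A_j$:
\begin{enumerate}
\item[(i)] $2^jJ+a$ contains no endpoint of the partition;
\item[(ii)] $2^jJ+a$ is disjoint from $J$ if $j\ge1$;
\item[(iii)] $J$ contains no point $2^jx+a$ with $x$ an endpoint.
\end{enumerate}
Indeed, multiplication by $2^j$, and by $2^j-1$ if $j\ge1$, preserves Lebesgue
measure on the circle. Each pair $(j,a)$ thus excludes a set of centres of
measure at most $CN2^j\eta$. The total is at most $CN4^{-k}<1$.

\emph{Step 2: the maps.}
Divide $J$ into $L^2+1$ intervals of equal length $\omega$, with left endpoints
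$x_i$. Fix a smooth $\chi\ge0$ supported in $(0,1)$, with maximum $1$. For
coefficients with $\max_i|a_i|=1$, set
\[
v(x)=\omega^{s+1}\sum_ia_i\,\chi\bigl((x-x_i)/\omega\bigr),\qquad
T_\pm(x)=2x\pm v(x).
\]
Then $\|v\|_{C^s}\le C\omega$. Both maps equal the doubling map outside $J$ and
send $J$ bijectively onto $2J$. Also $\|T_+-T_-\|_\infty=2\eps_0$, where
$\eps_0=\omega^{s+1}\ge e^{-Ck}$. The $L^2$ integrals
\begin{equation}\label{eq:match}
\int_Jx^i\bigl[(T_+x)^j-(T_-x)^j\bigr]dx,\qquad0\le i,j<L,
\end{equation}
are continuous odd functions of the coefficients. Choose the coefficients so
that all of them vanish.

\emph{Step 3: changing one transition.}
Compare the laws of $Y_1,\dots,Y_{\nu+n}$ for a change at time $t$ and for a
change at time $t+1$, where $\nu\le t<\nu+n$. Adding labels can only increase
the distance, so we extend the stationary past by $k$ steps.

Let $\mathbf f_t(x)$ be the vector of joint densities of $X_t$ and the words
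observed before time $t$. Let $\mathbf q_t(y)$ be the probability vector of the
labels after time $t$, when $X_{t+1}=y+\xi_t$ and later transitions follow
$\theta_-$. In the $\ell^1$ norm, $|\mathbf f_t(x)|=h_+(x)\le C$ and
$|\mathbf q_t(y)|=1$. The label is constant on $J$, so the difference of the two
laws is
\begin{equation}\label{eq:hybrid}
\int_J\mathbf f_t(x)\otimes\bigl[\mathbf q_t(T_+x)-\mathbf q_t(T_-x)\bigr]dx .
\end{equation}

We claim that, in the sense of weak derivatives,
\begin{equation}\label{eq:deriv}
|\mathbf f_t^{(L)}|\le C^k\ \text{ on }J,\qquad
|\mathbf q_t^{(L)}|\le C^k2^{kL}\ \text{ on }2J .
\end{equation}
Write $\mathbf e(x)$ for the unit vector of the label of $x$, and put
\[
J^-_j=\{x:2^jx+a\in J\text{ for some }a\in\mathcal A_j\},\qquad
J^+_j=2^jJ+\mathcal A_j .
\]
By (i)--(iii), for $1\le j\le k$ these sets miss both $J$ and the endpoints. On
them the label is locally constant and $T_\pm$ is the doubling map. Recall also
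that $T_+(J)=2J$. Differentiating the convolutions with $g$ therefore gives
\begin{align*}
\mathbf f_t^{(r+1)}(y)&=\sum_{z\in Z}\frac{\gamma_z}2
\sum_{x:\,2x+z=y}\mathbf f_{t-1}(x)\otimes\mathbf e(x),&&y\in J^-_{j-1},\\
\mathbf q_t^{(r+1)}(y)&=(-1)^{r+1}\sum_{z\in Z}\gamma_z\,
\mathbf e(y+z)\otimes\mathbf q_{t+1}(2y+2z),&&y\in2J^+_{j-1}.
\end{align*}
The arguments of $\mathbf f_{t-1}$ and $\mathbf q_{t+1}$ lie in $J^-_j$ and
$2J^+_j$, respectively. We can thus iterate each identity $k$ times, stopping
early in the second if the final time is reached, where $\mathbf q$ is constant.
Each iteration costs a factor $C$ in the first identity and at most $C2^L$ in
the second. This proves \eqref{eq:deriv}.

By Taylor's theorem, $\mathbf f_t$ on $J$ and $\mathbf q_t$ on $2J$ differ from
vector polynomials of degree less than $L$ by at most
\[
C^k(2^{k+1}\eta)^L\le C^k(2\cdot8^{-k})^k\le e^{-2k^2}.
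\]
For these polynomials \eqref{eq:hybrid} vanishes, because the integrals
\eqref{eq:match} do. So its norm is at most $Ce^{-2k^2}\le e^{-k^2}$. Summing
over the $n$ values of $t$ bounds the distance in (c) by $ne^{-k^2}$.

\emph{Step 4: the invariant densities differ.}
Let $P_\pm$ be the transfer operators of $T_\pm$, and put
$\varphi=(P_+-P_-)h_+$. This function is bounded by $C$ and supported in $2J$.
Its primitive there is
\[
\Phi(y)=\int_{T_-^{-1}y}^{T_+^{-1}y}h_+ ,
\]
with preimages taken in $J$. By Remark~\ref{rem:class}, $h_+\ge c$. Hence
$|\Phi(T_+x)|\ge c\eps_0$ at a point where $|v(x)|=\eps_0$. Since $\Phi$ is
$C$-Lipschitz and vanishes at the ends of $2J$, it has constant sign and modulus
at least $c\eps_0$ on a subinterval of length $c\eps_0$.

On $2J$ we have $(\bar g*\varphi)^{(r)}=\delta^{-r-1}\Phi$, because
$|2J|<\delta$. Taking an $r$th finite difference on that subinterval gives
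$\|\bar g*\varphi\|_\infty\ge c\eps_0^{r+1}$. On the other hand,
\[
\bar g*\varphi=(h_+-h_-)-\bar g*P_-(h_+-h_-),
\]
so $\|h_+-h_-\|_\infty\ge c\eps_0^{r+1}$. The densities are $C$-Lipschitz, and
therefore $\|h_+-h_-\|_1\ge c\eps_0^{2r+2}$.

Both distances in (b) are thus at least $e^{-C_2k}$ for some constant $C_2$.
Take $k=\lfloor C_2^{-1}\log(1/\eps)\rfloor$.
\end{proof}

The models $\theta_\pm$ belong to the class $\cM$ of increasing circle maps
whenever $\lambda<2<\Lambda$, the constants $b_*$ and $\Gamma$ admit $g$, and
$\kappa,\tau$ are as in Remark~\ref{rem:class}.

\begin{corollary}\label{cor:lower}
\textup{(a)} Every alarm rule with false-alarm probability at most $\alpha$
under $\theta_+$ satisfies
\[
\mathbb P(\sigma\le\nu+n)\le\alpha+n\exp\bigl(-c\log^2(1/\eps)\bigr)
\]
under a change to $\theta_-$ at time $\nu$. This holds even if the rule knows
both models and $\nu$.

\textup{(b)} For large $n$, every estimator of $T$ in the supremum norm, or of
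$h$ in $L^1$, from $n$ stationary labels has error at least
$\exp(-C\sqrt{\log n})$ with probability at least $3/8$ under some model of this
class.
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:lower}(c). For (b), consider $n$ labels
that begin $t_0$ steps after the change. Their law is within
$(1-\kappa)^{\lfloor t_0/\tau\rfloor}$ of the stationary law under $\theta_-$.
It is also within $(n+t_0)\exp(-c\log^2(1/\eps))$ of the stationary law under
$\theta_+$. For a large constant $t_0$ and $\eps=\exp(-C\sqrt{\log n})$, the sum
of these distances is at most $1/4$. An estimator cannot be at distance less
than $\eps/2$ from both targets, so its two failure probabilities sum to at
least $3/4$.
\end{proof}

\subsection{The role of long words and of the noise}

\begin{remark}
No bounded word length suffices. In Step~2 above, use $N^j+1$ bumps and replace
\eqref{eq:match} by the differences $p_+(w)-p_-(w)$ with $|w|=j$. These are odd
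in the coefficients, and continuous by uniform mixing. We obtain distinct maps
with identical probabilities for all words of length $j$. In particular, for
$j=2$, some changes leave the transition matrix of the labels exactly unchanged.
\end{remark}

\begin{remark}
Assumption~\ref{a:noise} cannot simply be removed. For any noise density, the
Fourier coefficients of $\mathbf f_t$ and $\mathbf q_t$ at frequency $j$ have
norm at most $|\widehat g(j)|$. Take a fixed interval $J$ inside a cell. In
\eqref{eq:match}, replace the monomials by sines and cosines of frequency at
most $L$. This requires $O(L^2)$ bumps, so the maps differ by
$\eps\asymp L^{-2(s+1)}$, while \eqref{eq:hybrid} has norm at most
$C\sum_{|j|>L}|\widehat g(j)|$.

If $\bar g$ is a trigonometric polynomial, identifiability therefore fails. For
wrapped Gaussian noise, as in the simulations of \cite{Rajput}, the worst-case
delay is at least $\exp(c\,\eps^{-1/(s+1)})$. So the rate in
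Theorem~\ref{thm:detect} is impossible for that noise.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For bounded noise with a monomial edge, the law of the labels of one
sufficiently fine partition is a complete description of a noisy expanding map.
The partition error and the blindness to changes that preserve the invariant
density both come from using short words. Words of logarithmic length remove
them, at a quasi-polynomial cost in sample size that no method can avoid in the
worst case.

These results describe what the data determine. We have not optimised the
constants, which are large, and we make no claim about performance at moderate
sample sizes. Three questions remain open: whether identifiability holds for
Gaussian noise, whether it holds when the cells are much wider than the noise,
and what the exact constant in the exponent is.

\begin{thebibliography}{99}

\bibitem{BP} D.~Bister and H.~Prautzsch, \emph{A new approach to Tchebycheffian
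B-splines}, in Curves and Surfaces with Applications in CAGD, Vanderbilt
University Press, 1997.

\bibitem{BK} D.~Blackwell and L.~Koopmans, \emph{On the identifiability problem
for functions of finite Markov chains}, Ann. Math. Statist. \textbf{28} (1957),
1011--1015.

\bibitem{CP} J.~P. Crutchfield and N.~H. Packard, \emph{Symbolic dynamics of
noisy chaos}, Physica D \textbf{7} (1983), 201--223.

\bibitem{GLL} \'E.~Gassiat, S.~Le~Corff and L.~Leh\'ericy, \emph{Identifiability
and consistent estimation of nonparametric translation hidden Markov models with
general state space}, arXiv:1902.01070.

\bibitem{GO} P.~W. Glynn and D.~Ormoneit, \emph{Hoeffding's inequality for
uniformly ergodic Markov chains}, Statist. Probab. Lett. \textbf{56} (2002),
143--146.

\bibitem{HR} C.~R. Hobby and J.~R. Rice, \emph{A moment problem in $L_1$
approximation}, Proc. Amer. Math. Soc. \textbf{16} (1965), 665--670.

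\bibitem{HS} Y.~Hu and M.~Shum, \emph{Nonparametric identification of dynamic
models with unobserved state variables}, J. Econometrics \textbf{171} (2012),
32--44.

\bibitem{Karlin} S.~Karlin, \emph{Total Positivity}, Vol.~I, Stanford University
Press, 1968.

\bibitem{Mandache} N.~Mandache, \emph{Exponential instability in an inverse
problem for the Schr\"odinger equation}, Inverse Problems \textbf{17} (2001),
1435--1444.

\bibitem{Rajput} A.~Rajput, \emph{Empirical transfer operators and finite-sample
change detection for noisy expanding interval maps}, arXiv:2606.06785.

\bibitem{Rasonyi} M.~R\'asonyi, \emph{On the identification of random variables
from quantized observations}, arXiv:1608.04697.

\bibitem{Tang} X.~Z. Tang, E.~R. Tracy, A.~D. Boozer, A.~deBrauw and R.~Brown,
\emph{Reconstruction of chaotic signals using symbolic data}, Phys. Lett. A
\textbf{190} (1994), 393--398.

\bibitem{XC} L.~Xie and M.~Cardone, \emph{Quickest change detection in
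parametric models with 1-bit measurements}, arXiv:2608.18391.

\end{thebibliography}

\end{document}
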